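# A Quasi-Polynomial Smoothed Bound for the Primal-Dual Algorithm with Discarded Artificial Variables

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The primal-dual algorithm of Dantzig, Ford and Fulkerson is analyzed on linear programs whose data, of magnitude at most one, carry independent Gaussian noise of standard deviation σ. An artificial variable is discarded once it leaves the basis, and the constants of the starting device are given suitable finite values. It is shown that, except with probability p, a program in m equations and n variables either has no optimal solution or is solved in $((m+n)/\sigma p)^{O(\log m)}$ pivots.

## 1. INTRODUCTION

Dantzig, Ford and Fulkerson [9] carried the assignment method of Kuhn [13] and the transportation method of Ford and Fulkerson [11] over to general linear programs, hoping that the speed observed in the special cases would survive. Zadeh [18] later found networks on which the method takes exponentially many steps. The question that remains is how it behaves on problems whose data have not been exactly arranged.

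For the simplex method, questions of this kind were answered on average by Borgwardt [6] and by Adler and Megiddo [1], among others. Spielman and Teng [16] answered them for small random perturbations of an arbitrary program, and their smoothed bound has since been much improved [8, 3]. These results rest on the parametric, or shadow vertex, rule; see the discussion in [2]. Brunsch, Cornelissen, Manthey, Röglin and Rösner [7] obtained a polynomial smoothed bound for successive shortest paths, which is the primal-dual method on a network and again follows a single parametric path. We know of no published smoothed or average bound for the general algorithm of [9].

We prove a quasi-polynomial bound (Theorems 7 and 8) for the algorithm with two conventions.

- An artificial variable that has left the basis is discarded, as is customary in Phase I. The formulation in [9] lets it return. In the transportation method, a supply or demand that has been met stays met.
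- The large constant in the starting device is a number, perturbed like the other data, rather than a symbol.

The bound holds with high probability for feasible problems. We do not obtain a polynomial bound or a bound in expectation. We assert nothing about infeasible problems or about the version in which artificial variables return.

Between two discards the algorithm follows a parametric path, but the problem to which that path belongs is selected by the earlier part of the run, out of exponentially many. The known bounds do not apply, since the selection depends on the noise and might favor a bad problem. We show that, with high probability, the selection is determined by the matrix and the first $O(\log^2)$ binary digits of the costs and right-hand sides. The remaining digits are then available for a parametric analysis.

The reason is that equations whose artificial variables are still basic steer the run only through their sum. The last few equations to be satisfied therefore bring nearly fresh noise, which breaks near-ties provided their multipliers are not too small. A lower bound on these multipliers comes from adding random multiples of recent equations to older ones, an operation that changes the multipliers and leaves the problem alone.

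Several ingredients have antecedents. The doubling in Section 5 resembles the treatment of adaptively chosen rows in Gaussian elimination by Sankar [15] and by Huang and Tikhomirov [12]; see also Urschel [17]. Section 6 is an isolation argument in the spirit of [14, 5]. The translation argument in Theorem 7 is adapted from [3, 2], and the estimate in Theorem 8 is of the kind found in [10].

## 2. THE PRIMAL AND DUAL PROBLEMS

The original problem is

$$\text{minimize } \sum_{j=1}^n c_jx_j \quad\text{subject to}\quad \sum_{j=1}^n a_{ij}x_j=b_i\ \ (i=1,\dots,m),\qquad x_j\ge0. \tag{1}$$

The numbers $a_{ij},b_i,c_j$ are independent normal variables with standard deviation $\sigma\in(0,1]$ and arbitrary means in $[-1,1]$.

Following Beale [4] and [9], we adjoin a variable $x_0\ge0$ and the equation

$$x_0+x_1+\dots+x_n=b_0. \tag{2}$$

Here $b_0$ is an independent normal variable with mean $M\ge1$ and standard deviation $\sigma$. The starting dual solution gives (2) a fixed price $-L\le0$ and gives the other equations price zero.

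It is convenient to add $L$ times the left side of (2) to the objective. From now on $c$ denotes the resulting vector $(L,c_1+L,\dots,c_n+L)$. The modified primal and dual problems are

$$\text{minimize } cx,\qquad Ax=b,\quad x\ge0; \tag{3}$$

$$\text{maximize } yb,\qquad r=c-yA\ge0. \tag{4}$$

The rows of $A$ are $A_0,\dots,A_m$, with $a_{i0}=0$ for $i\ge1$, and the start is $y=0$. We call the data *solvable* if $c\ge0$ and (3) is feasible.

Fix $0<p<1$ and put

$$Q=K\,\frac{m+n+M+L}{\sigma p}, \tag{5}$$

where $K$ is a sufficiently large absolute constant. It will suffice to bound all exceptional probabilities by $O(1/Q)$. We write $O^*(u)$ for a quantity of absolute value at most $Q^Cu$, with $C$ an absolute constant. In exponents, $\log m$ stands for $\log_2(2m)$.

The data are *bounded* if all entries of $A,b,c$ are at most $Q$ in absolute value. There are at most $Q^2$ random entries, and $1/\sigma\le Q$. Hence moving each random entry of bounded data by at most $Q^{-7}$ changes the joint density by a factor of at most 2.

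**Theorem 1.** Let $T_\theta$, $\theta\in\mathbb R^h$, be volume-preserving affine maps of the space of random entries, with $T_\theta T_\varphi=T_{\theta+\varphi}$. Suppose that $T_\theta$ moves no entry of bounded data by more than $Q^2\|\theta\|_\infty$. Let $\mathcal E$ be a set of bounded data such that, for all data $Z$, the set of $\theta$ with $T_\theta Z\in\mathcal E$ has measure at most $V$. Then $\Pr(\mathcal E)\le2Q^{9h}V$.

*Proof.* For $\theta\in[0,Q^{-9}]^h$ we have $\Pr(\mathcal E)\le2\Pr(T_\theta\mathcal E)=2\Pr(T_{-\theta}Z\in\mathcal E)$. Integrate over $\theta$. ∎

All events to which this is applied are semialgebraic, hence measurable.

## 3. THE ALGORITHM

Let $e_i=\pm1$ be the sign of $b_i$. The artificial variables, or errors, are $\varepsilon_i=e_i(b_i-A_ix)\ge0$. Their sum is

$$w=w_0-gx,\qquad\text{where}\quad w_0=\sum_{i=0}^m|b_i|,\quad g=\sum_{i=0}^me_iA_i. \tag{6}$$

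We call $\omega=gx$ the *level* of $x$. A row is *open* while its error is basic, and *closed* once the error has been discarded.

The algorithm maintains the set $D$ of closed rows and a set $B$ of columns such that $A_{DB}$ is square and nonsingular. The current point $x\ge0$ is the solution of $A_Dx=b_D$ supported on $B$. The current dual solution $y$ satisfies

$$y_i=te_i\quad(i\notin D),\qquad r_j=0\quad(j\in B), \tag{7}$$

where the *time* $t$ is the sum of the dual step lengths so far. Initially $D$ and $B$ are empty and $t=0$. The following steps alternate until every row is closed.

*Dual change.* Increase $t$, with $y$ determined by (7), as far as $r\ge0$ permits. The increase is stopped by a column $j\notin B$ whose $r_j$ is zero and decreasing. If nothing stops it, (3) is infeasible.

*Pivot.* Increase $x_j$, adjusting the basic variables to preserve $A_Dx=b_D$, until a basic variable or an open error reaches zero. In the first case $j$ replaces that variable in $B$. In the second case $j$ is added to $B$ and the row is closed.

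By (7),

$$r=c-tg-\sum_{i\in D}(y_i-te_i)A_i. \tag{8}$$

If $z$ is the direction of a pivot, with $z_j=1$, then $r_j=(c-tg)z$. Since $r_j$ was decreasing, $gz>0$. Thus a pivot raises the level and lowers $w$.

We say that the data are in *general position* if the following hold.

(i) Whenever $A_{DB}$ is nonsingular, the corresponding $x$ has no zero entry in $B$ and satisfies no equation outside $D$.

(ii) For any $D$ and any signs $e_i$, a vector of the form (8) has at most $|D|+1$ zero entries.

Both hold with probability one. Given $A$, a failure of (i) puts $b$ on one of finitely many hyperplanes. For (ii), any $|D|+2$ columns support a vector $z\ne0$ with $A_Dz=0$ and $gz=0$, and a failure on those columns gives $cz=0$. Since $g_0\ne0$, this vector is not supported on column 0 alone, so the equation involves a random entry of $c$.

In general position there are no ties, and every pivot strictly lowers $w$. At most one nonbasic column has $r_j=0$, so each restricted primal of [9] is solved by one pivot and no pivot rule need be specified.

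The run traces a polygonal path, which we parametrize by level. For solvable data all $m+1$ rows close, at levels $\omega_1<\dots<\omega_{m+1}=w_0$, and the final $x$ and $y$ are optimal. Put $\omega_0=0$. *Stage* $s$, for $0\le s\le m$, is the part of the path with $\omega_s\le\omega\le\omega_{s+1}$. Its set $D_s$ consists of the first $s$ rows closed.

To a stage with set $D$ and a time $t$ belongs the *stage problem*

$$\text{minimize }(c-tg)x,\qquad A_Dx=b_D,\quad x\ge0. \tag{9}$$

Its dual, up to an additive constant, is (4) with the conditions $y_i=te_i$ for $i\notin D$. For feasible solutions of this pair,

$$rx=cx+t(w_0-gx)-yb. \tag{10}$$

Each point $x$ of a stage lies on an edge traversed in that stage, and the corresponding $t$ and $y$ give $rx=0$. By (10), $yb$ grows at the rate $w$ during a dual change. Hence throughout the run

$$0\le yb\le tw_0. \tag{11}$$

Call the data *regular* if they are solvable, bounded and in general position, and if

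$$yA\le c,\quad yb\ge0\qquad\text{imply}\qquad\|y\|_\infty\le Q^5. \tag{12}$$

For regular data the run has $t\le Q^5$, $\sum_jx_j\le Q$ and $0\le\omega\le w_0\le Q^2$.

**Theorem 2.** The probability that the data are solvable but not regular is $O(1/Q)$.

*Proof.* Boundedness follows from the normal tail estimate. When all other data are fixed, the values of $b_i$ for which (3) is feasible form an interval. So, except with probability $2(m+1)Q^{-2}/\sigma$, a feasible problem remains feasible when any one $b_i$ is changed by $\pm Q^{-2}$. If $x$ is feasible for the changed problem and $y$ is as in (12), then

$$\pm Q^{-2}y_i\le yb\pm Q^{-2}y_i=yAx\le cx\le Q(Q+1).\qquad∎$$

## 4. THE RUN WITH ROWS LEFT OUT

Let $H$ be a set of rows, each with a prescribed sign $e_i$. The other rows keep the signs of their $b_i$, and $g$ is formed as in (6). The *run without* $H$ is the algorithm with the errors of $H$ ignored in the pivot step, so that these rows never close. If nothing blocks a pivot, the run follows the ray indefinitely. To define it for all data, we stop it at any tie, any pivot of length zero or any unlimited dual change, and we do not start it unless $c\ge0$.

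By (8), this run is determined by $c$, $g$ and the equations outside $H$. If the data are regular and the prescribed signs are the true ones, it agrees with the true run up to the first closing of a row of $H$.

A *pattern of length* $q$ consists of:

- distinct rows $i_1,\dots,i_q,k$ from $\{1,\dots,m\}$, with prescribed signs, forming a set $H$;
- an integer $d$ with $0\le d\le m$;
- two yes-or-no choices.

There are at most $Q^{q+2}$ such patterns. The *sum equation* of the pattern is

$$\sum_{i\in H}e_iA_ix=\sum_{i\in H}e_ib_i. \tag{13}$$

Given the data, form a system $Ex=f$ from the first $d$ rows other than row 0 that are closed in the run without $H$. If there are fewer than $d$, the pattern is void. Adjoin (2) if the first choice is yes, and (13) if the second is yes. The *pattern problem* at time $t$ is

$$\text{minimize }(c-tg)x,\qquad Ex=f,\quad A_{i_u}x=b_{i_u}\ (u=1,\dots,q),\quad x\ge0. \tag{14}$$

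Its reduced costs have the form

$$r=c-tg-\lambda E-\sum_{u=1}^q\mu_uA_{i_u}. \tag{15}$$

Two invariances follow from the definition.

(a) The quantities $g,E,f$ do not change if the equations $i_1,\dots,i_q$ are altered and equation $k$ is adjusted so that (13) stays the same. We call this *compensating in row* $k$.

(b) If $d=0$, then $g,E,f$ do not depend on $c$.

Now take regular data, and let $k$ be the last of the rows $1,\dots,m$ to close. For a stage with set $D$, list the rows of $D\setminus\{0,k\}$ as $i_1,\dots,i_\ell$, **the most recently closed first**. For a dual solution $y$ of (9), put

$$\mu_u=y_{i_u}-e_{i_u}e_ky_k\qquad(u=1,\dots,\ell). \tag{16}$$

**Theorem 3.** In this situation, for each $0\le q\le\ell$ there is a pattern with rows $i_1,\dots,i_q,k$ and $d=\ell-q$ whose problem (14) arises from (9) by an invertible row operation. The multipliers in (15) that correspond to $y$ are the numbers (16), together with entries of $\lambda$ of the form $\pm(y_i-te_i)$.

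*Proof.* Prescribe the true signs. The rows $i_{q+1},\dots,i_\ell$ close before every row of $H$, so they are the first $d$ rows other than 0 to close in the run without $H$. Adjoin (2) if $0\in D$, and (13) if $k\in D$.

If $k\notin D$, the two systems are identical. Since $y_k=te_k$, the number (16) is the coefficient in (8).

If $k\in D$, equation $k$ has been replaced by (13). Eliminating $A_k$ from (8) gives the sum equation the multiplier $e_k(y_k-te_k)$, and gives row $i_u$ the multiplier

$$y_{i_u}-te_{i_u}-e_{i_u}e_k(y_k-te_k),$$

which is (16). ∎

## 5. THE MULTIPLIERS OF THE LAST ROWS CLOSED

For regular data, $A_D$ has independent rows in each stage. By (i), a stage problem with an optimal solution therefore has a unique optimal dual solution. We regard the cost row as one more member of the list, older than all the others, and accordingly set $\mu_{\ell+1}=1$.

**Theorem 4.** Fix a set of $\Gamma$ times, and put

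$$\nu=Q^{-13\log m}\,\Gamma^{-1/4}.$$

Except with probability $O(1/Q)$, the following holds if the data are regular. For every stage, and each of the fixed times at which (9) has an optimal solution, the optimal dual solution has $|\mu_u|\ge\nu$ for some $u\le\min(8,\ell+1)$.

*Proof.* Let $h$ be a power of two with $8\le h\le m$, and put $\beta_h=Q^{-13}\Gamma^{-1/h}$. For a pattern and a fixed time, consider the event that the data are bounded, that (14) has unique optimal multipliers, and that these satisfy

$$\max_{u\le h}|\mu_u|<\beta_h|\mu_q|\qquad\text{(for patterns with } h<q\le2h), \tag{17}$$

or, as a separate event,

$$\max_{u\le h}|\mu_u|<\beta_h\qquad\text{(for patterns with } d=0,\ h\le q<2h). \tag{18}$$

For (17), let $T_\theta$ add $\theta_u$ times equation $i_u$ to equation $i_q$, for $u=1,\dots,h$, and compensate in row $k$. These maps satisfy the hypotheses of Theorem 1. By (a), they act on (14) as row operations. Existence and uniqueness of optimal multipliers are unaffected, $\mu_q$ is unchanged, and $\mu_u$ becomes $\mu_u-\theta_u\mu_q$ for $u\le h$. Thus (17) confines $\theta$ to a cube of side $2\beta_h$.

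For (18), let $T_\theta$ add $\sum_{u\le h}\theta_uA_{i_u}$ to $c$. This leaves the nonrandom entry $c_0$ alone. By (b), it changes the objective of (14) by a constant and replaces $\mu_u$ by $\mu_u+\theta_u$. Again $\theta$ is confined to a cube of side $2\beta_h$.

Each event therefore has probability at most $2Q^{9h}(2\beta_h)^h$. For given $h$ there are at most $2hQ^{2h+2}\Gamma$ events, of total probability at most $4h2^hQ^{2-2h}\le Q^{-h}$. The sum over $h$ is $O(1/Q)$.

Suppose that none of the events occurs. For a stage and a fixed time, let $N_h$ be the largest $|\mu_u|$ with $u\le\min(h,\ell+1)$. Then $N_h\ge1$ if $h>\ell$. If $h\le\ell$, we have

$$N_h\ge\beta_hN_{2h}.$$

This is clear if $N_{2h}$ is attained at some $u\le h$. If it is attained at $h<u\le\ell$, it follows from Theorem 3 with $q=u$ and the failure of (17). If it is attained at $u=\ell+1$, it follows from Theorem 3 with $q=\ell$ and the failure of (18).

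Multiplying these inequalities, and using $\frac18+\frac1{16}+\dots=\frac14$, gives $N_8\ge\nu$. ∎

This product is the only source of the logarithm in the final exponent.

## 6. NEARLY OPTIMAL SOLUTIONS

We say that the run has property $P(\eta,\gamma)$ if the following holds. Whenever $x$ is a point of a stage with set $D$, and $\tilde x\ge0$ satisfies

$$|A_i(\tilde x-x)|\le\eta\ \ (i\in D),\qquad|g(\tilde x-x)|\le\eta,\qquad|c(\tilde x-x)|\le\eta, \tag{19}$$

then $|A_i(\tilde x-x)|\le\gamma$ for every row $i$.

**Theorem 5.** For $0<\eta,\gamma<1$, the probability that the data are regular and $P(\eta,\gamma)$ fails is at most

$$O(1/Q)+Q^{O(\log m)}\,\eta^{1/4}\gamma^{-2}.$$

*Proof.* We may assume $\eta\le\gamma/2$, since otherwise the bound exceeds one. Apply Theorem 4 to the multiples of $\eta$ in $[0,Q^5]$, so that

$$\nu\ge Q^{-O(\log m)}\eta^{1/4}. \tag{20}$$

Suppose that the data are regular, that the conclusion of Theorem 4 holds, and that $x,\tilde x$ violate $P(\eta,\gamma)$.

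*Passing to one of the fixed times.* Let $t^*,y^*$ be the time and dual solution belonging to $x$, and let $t$ be the largest multiple of $\eta$ not exceeding $t^*$. Since $c\ge0$, the vector $(t/t^*)y^*$ is dual feasible for (9) at time $t$. (Read $t/t^*=1$ if $t^*=0$.) So that problem has an optimal dual solution $y$, and

$$yb\ge(t/t^*)\,y^*b\ge0.$$

By (12), $\|y\|_\infty\le Q^5$. By (10) and (11), the reduced costs $r$ of $y$ satisfy

$$rx=y^*b-yb-(t^*-t)(w_0-gx)\le(1-t/t^*)\,y^*b\le\eta w_0.$$

Together with (8) and (19), this gives $r\tilde x\le\eta'$, where $\eta'=Q^7\eta$.

*Passing to a pattern.* Some row changes by more than $\gamma$ between $x$ and $\tilde x$. The rows $i\ge1$ do not involve $x_0$, and $A_0=g-\sum_{i\ge1}e_iA_i$. Hence $|\tilde x_j-x_j|\ge4\xi$ for some $j\ge1$, where $\xi=\gamma/(4Q^4)$. There is then a multiple $v$ of $\xi$ in $[0,Q+1]$ such that the segment from $x$ to $\tilde x$ contains points $x^+,x^-$ with $x_j^\pm=v\pm\xi$.

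Choose $u\le8$ with $|\mu_u|\ge\nu$. If $u\le\ell$, take the pattern of Theorem 3 with $q=u$; call this the *row case*. If $u=\ell+1$, take the pattern with $q=\ell$ and $d=0$; call this the *cost case*.

We have shown that the following event $\mathcal E$ occurs for some pattern of length at most 8, some case, and some $j$ and $v$. The data are bounded, and there exist:

- a time $t\in[0,Q^5]$ and multipliers of absolute value at most $2Q^5$ for which (15) is nonnegative, with $|\mu_q|\ge\nu$ in the row case;
- points $x^\pm\ge0$ with $x_j^\pm=v\pm\xi$ and $rx^\pm\le\eta'$, which satisfy each equation of (14) to within $\eta'$, and whose levels lie in $[-1,Q^2+1]$ and differ by at most $\eta'$.

The number of these events is $O^*(1/\gamma)$.

*The probability of one event.* In the row case let $T_\tau$ add $\tau$ to $a_{i_qj}$ and $\tau v$ to $b_{i_q}$, compensating in row $k$. In the cost case let it add $\tau$ to $c_j$. By (a) and (b), $g,E,f$ are unchanged. So are the residuals in (14) of any point with $x_j=v$.

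Fix data $Z$, and suppose that $T_{\tau_1}Z$ and $T_{\tau_2}Z$ both lie in $\mathcal E$. Let $t_1,t_2$ and $r^1,r^2$ be the corresponding times and reduced costs. Let $\bar x^1,\bar x^2$ be the midpoints of the two pairs of points, and let $\bar\omega_1,\bar\omega_2$ be their levels. Subtracting the two expressions (15) gives

$$r^1-r^2=(t_2-t_1)g+R+\psi\,\mathbf 1_j,\qquad|\psi|\ge\nu|\tau_1-\tau_2|. \tag{21}$$

Here $\mathbf 1_j$ is the $j$th unit vector, and $R$ is a combination of the rows of the second system (14) with coefficients $O^*(1)$. In the row case $\psi$ is $\tau_2-\tau_1$ times the multiplier $\mu_q$ of the first system. In the cost case $\psi=\tau_1-\tau_2$.

Both midpoints have $j$th coordinate $v$, so both satisfy the second system to within $\eta'$. Apply (21) to $\bar x^2-\bar x^1$. Since $r^2\bar x^1\ge0$, while $r^1\bar x^1$ and $r^2\bar x^2$ are at most $\eta'$, we obtain

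$$r^1\bar x^2\le(t_2-t_1)(\bar\omega_2-\bar\omega_1)+O^*(\eta).$$

Next apply (21) to the difference $z=x^+-x^-$ of the second pair. The quantities $gz$, $Rz$ and $r^2z$ are $O^*(\eta)$, and $z_j=2\xi$. Nonnegativity gives $|r^1z|\le2r^1\bar x^2$. Consequently

$$\xi\nu|\tau_1-\tau_2|\le(t_2-t_1)(\bar\omega_2-\bar\omega_1)+O^*(\eta). \tag{22}$$

Divide the range of $t+\bar\omega$ into $O^*(\eta^{-1/2})$ intervals of length $\eta^{1/2}$. If $t_1+\bar\omega_1$ and $t_2+\bar\omega_2$ fall in the same interval, the product in (22) is at most $\eta/4$, because the product of two real numbers is at most a quarter of the square of their sum. Then $|\tau_1-\tau_2|=O^*(\eta/\gamma\nu)$.

It follows that the set of $\tau$ with $T_\tau Z\in\mathcal E$ has measure $O^*(\eta^{1/2}/\gamma\nu)$. By Theorem 1, $\Pr(\mathcal E)$ obeys a bound of the same form. Summing over the events and using (20) completes the proof. ∎

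## 7. THE ORDER OF CLOSING

**Theorem 6.** There are a number $\delta$ with $Q^{-O(\log m)}\le\delta\le Q^{-7}$, and a class of regular data, called *good*, with the following properties.

(I) The probability that the data are solvable but not good is $O(1/Q)$.

(II) If $(A,b,c)$ and $(A,b',c')$ are both good and differ by at most $\delta$ in each entry, then they have the same signs $e_i$, and their rows close in the same order.

*Proof.* For numbers $\kappa,\gamma,\eta$ to be chosen, call regular data good if:

(G1) at the beginning of each stage, every open error exceeds $Q^{-4}$;

(G2) $\omega_{s+1}-\omega_s>\kappa$ for every stage;

(G3) a row whose error is at most $\gamma$ at level $\omega$ has closed by level $\omega+\kappa$;

(G4) property $P(\eta,\gamma/2)$ holds.

We first prove (I), using Theorem 2 to dispose of data that are not regular.

For (G1), fix a row $i$, a sign $e_i$, and all data except $b_i$. The run without $\{i\}$ is then fixed. If $e_i$ is the true sign, each stage in which $i$ is open begins at the origin or at one of the at most $m$ closing points of that run. A failure for row $i$ thus puts $b_i$ in one of $m+1$ fixed intervals of length $Q^{-4}$. The total probability over rows and signs is $O(1/Q)$.

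For (G2), use Theorem 5 to choose $\kappa=Q^{-O(\log m)}$ so small that $P(Q^5\kappa,Q^{-4})$ fails with probability $O(1/Q)$. Along an edge traversed at time $t$, the cost rises by $t$ times the rise in level. The two ends of a stage of length at most $\kappa$ therefore satisfy (19) with tolerance $Q^5\kappa$. The row that closes at the end of the stage would then have error at most $Q^{-4}$ at its beginning, contrary to (G1).

For (G3), put $\gamma=\kappa Q^{-4}$, and again fix $i$, $e_i$ and all data except $b_i$. Let $F(\beta)$ be the first level at which $e_iA_ix\ge\beta$ in the run without $\{i\}$, replaced by $Q^2$ if that level is larger or does not exist. The function $F$ is nondecreasing with values in $[0,Q^2]$, so

$$\int\bigl(F(\beta)-F(\beta-\gamma)\bigr)\,d\beta\le\gamma Q^2.$$

A failure of (G3) for row $i$ means that $F(e_ib_i)-F(e_ib_i-\gamma)>\kappa$. This has probability at most $\gamma Q^2/\sigma\kappa$, and the total over rows and signs is $O(1/Q)$.

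For (G4), use Theorem 5 again to choose $\eta=Q^{-O(\log m)}\le\gamma$ so that the failure probability is $O(1/Q)$. This proves (I).

For (II), put $\delta=\eta Q^{-7}$. The signs agree because (G1) gives $|b_i|>\delta$. We show by induction on $s$ that the first $s$ closings of the two runs concern the same rows, and that $|\omega_s-\omega'_s|\le\kappa$. The case $s=0$ is trivial.

Assume the assertion for some $s\le m$. By symmetry we may suppose that $\omega=\omega_{s+1}\le\omega'_{s+1}$. By (G2),

$$\omega>\omega_s+\kappa\ge\omega'_s,$$

so the level $\omega$ belongs to stage $s$ of both runs. Let $x$ and $x'$ be their points at this level. Then $g(x'-x)=0$, and $|A_i(x'-x)|\le\delta$ for $i\in D_s$.

Since $rx'\ge0=rx$, equation (8) gives $c(x'-x)\ge-2Q^6\delta$. The same argument for the second run gives $c'(x'-x)\le2Q^6\delta$. Also $|(c-c')(x'-x)|\le2Q\delta$. Hence $|c(x'-x)|\le\eta$, and (G4) applies.

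The row that closes at $x$ in the first run therefore has error at most $\gamma/2+\delta\le\gamma$ at $x'$ in the second. By (G3), it closes in the second run by level $\omega+\kappa$. It must be the next row to close there, since by (G2) any later closing lies beyond $\omega'_{s+1}+\kappa\ge\omega+\kappa$. Thus the rows agree, and $\omega\le\omega'_{s+1}\le\omega+\kappa$. ∎

## 8. THE NUMBER OF PIVOTS

**Theorem 7.** There is an absolute constant $C$ with the following property. Let the data be distributed as in Section 2, with any $M\ge1$ and $L\ge0$, and let $0<p<1$. The probability that the data are solvable and the algorithm of Section 3 makes more than

$$\left(\frac{m+n+M+L}{\sigma p}\right)^{C\log m}$$

pivots is at most $p$.

*Proof.* Fix $A$, and divide the space of the random entries of $b$ and $c$ into cubes of side $\delta$. Let $U$ be a cube containing good data. By Theorem 6, all good data in $U$ have the same $g$ and the same sets $D_0,\dots,D_m$. Hold $g$ fixed, and let $D$ be one of these sets.

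For any $b,c$, call a basis $B$ of $A_D$ *admissible* if its basic solution is nonnegative with $|gx|\le Q^2$, and its reduced costs in (9) are nonnegative at some $t\in[0,Q^5]$. For good data in $U$, the pivots of the stage start from distinct admissible bases.

Put $\alpha=\delta Q^{-4}$. Call $B$ *strict* if $|gx|\le Q^2+1$ and, at some $t\in[0,Q^5]$,

$$x_j\ge\alpha\quad(j\in B),\qquad r\ge0,\qquad r_j\ge\alpha\quad(j\notin B,\ j\ne0).$$

Let $B,B'$ be distinct strict bases for the same data, with such times $t,t'$ and with levels $\omega,\omega'$. Some column other than 0 belongs to exactly one of them. By (8),

$$(t'-t)(\omega'-\omega)=rx'+r'x\ge\alpha^2.$$

So $t+\omega$ and $t'+\omega'$ differ by at least $2\alpha$. For all $b,c$, the number of strict bases is therefore $O^*(1/\delta)$.

Now fix $B$. Add $\alpha\sum_{j\in B}a_{ij}$ to $b_i$ for each $i\in D$, and add $\alpha$ to $c_j$ for each $j\notin B$ with $j\ne0$. This translation carries data for which $B$ is admissible to data for which it is strict. It moves no entry by more than $\delta Q^{-2}$. Hence it carries $U$ into a concentric cube $U'$, independent of $B$, of at most twice the volume. Summing over $B$,

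$$\int_U\#\{\text{admissible bases}\}\ \le\ \int_{U'}\#\{\text{strict bases}\}\ \le\ O^*(1/\delta)\,\operatorname{vol}U.$$

The density varies by a factor of at most 4 on $U$. Sum over the stages and the cubes, and integrate over $A$. It follows that the number of pivots, counted as zero when the data are not good, has expectation $O^*(1/\delta)=Q^{O(\log m)}$. It exceeds $Q$ times this bound with probability at most $1/Q$. Theorem 6(I) and the choice of $K$ in (5) finish the proof. ∎

It remains to choose $M$ and $L$ so that the original problem is solved.

**Theorem 8.** Let $S=K'(m+n)/\sigma p$, where $K'$ is a sufficiently large absolute constant, and take $L=S$ and $M=S^{12}$. Except with probability $p$, either (1) has no optimal solution, or the algorithm of Section 3 finds optimal solutions of (1) and its dual in

$$\left(\frac{m+n}{\sigma p}\right)^{O(\log m)}$$

pivots.

*Proof.* Put $\rho=S^{-4}$. Consider $n$ points in $\mathbb R^d$, $d\le m+1$, with independent normal coordinates of standard deviation $\sigma$. Call them *critical* if their convex hull comes within $\rho$ of the origin and lies in a half-space $\{z:uz\le\rho\}$ with $\|u\|_2=1$.

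For critical points, the $\rho$-neighborhood of the hull contains the origin but misses one of the $2d$ points $\pm3\rho\sqrt d\,\mathbf 1_i$. Given the differences of the $n$ points, this neighborhood is a fixed convex set translated by their centroid. The centroid has independent normal coordinates of standard deviation $\sigma/\sqrt n$. Each of the $2d$ possibilities confines one coordinate, given the others, to an interval of length $3\rho\sqrt d$. So the points are critical with probability at most $6\rho d^{3/2}\sqrt n/\sigma=O(1/S)$.

Except with probability $O(1/S)$, the data of (1) are at most $S$ in absolute value and $b_0>S^{12}/2$. The start is then dual feasible. Suppose that (1) has an optimal solution $x$ with $X=\sum_jx_j\ge S^{12}/2$, and let $\pi$ be an optimal dual solution.

If $\|\pi\|_2\ge S^5$, the columns of (1) are critical: use the weights $x_j/X$ and $u=\pi/\|\pi\|_2$. If $\|\pi\|_2<S^5$, the optimal value is at most $S^7$ in absolute value. Then the columns extended by their original costs are critical: use the same weights, with $u$ proportional to $(\pi,-1)$.

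Thus, except with probability $O(1/S)\le p/2$, an optimal solution of (1) has $X<b_0$. In that case the data are solvable, and every optimal solution of (3) is optimal for (1). By complementary slackness the final price $y_0-L$ of equation (2) is zero, so $y_1,\dots,y_m$ solve the dual of (1). Apply Theorem 7 with $p/2$. ∎

## 9. NUMERICAL EXAMPLE

The following example shows that the stages need not join into one parametric path of the problem with all errors present. Minimize $2x_1+2x_2+8x_3+7x_4$ over nonnegative variables subject to

$$x_1=1,\qquad x_1+x_2+x_3=2,\qquad2x_3+x_4=3.$$

Take $L=0$ and $b_0$ large. The first pivot brings in $x_0$ and closes row 0, which plays no further part. The remaining pivots appear in Table 1.

**Table 1**

| $t$ | $(y_1,y_2,y_3)$ | Enters | Outcome | $(x_1,\dots,x_4)$ | $w$ |
|---|---|---|---|---|---|
| 1 | (1, 1, 1) | $x_1$ | row 1 closes | (1, 0, 0, 0) | 4 |
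| 2 | (0, 2, 2) | $x_2$ | row 2 closes | (1, 1, 0, 0) | 3 |
| 3 | (0, 2, 3) | $x_3$ | $x_2$ leaves | (1, 0, 1, 0) | 1 |
| 7 | (8, −6, 7) | $x_4$ | row 3 closes | (1, 0, 1, 1) | 0 |

The final primal and dual values are both 17. The midpoint of the last edge has $w=\frac12$ and cost $13\frac12$. The point $(\frac12,0,\frac32,0)$ also has nonnegative errors with $w=\frac12$, and it costs only 13. It is unavailable because row 1 was closed earlier in the run. This dependence on the past is what Theorem 6 controls.

## REFERENCES

1. I. Adler and N. Megiddo, A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension, *J. ACM* 32 (1985).
2. E. Bach, A. E. Black, S. Huiberts and S. Kafer, Beyond smoothed analysis: analyzing the simplex method by the book, arXiv:2510.21613.
3. E. Bach and S. Huiberts, Optimal smoothed analysis of the simplex method, arXiv:2504.04197.
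4. E. M. L. Beale, An alternative method for linear programming, *Proc. Cambridge Philos. Soc.* 50 (1954).
5. R. Beier and B. Vöcking, Typical properties of winners and losers in discrete optimization, *SIAM J. Comput.* 35 (2006).
6. K. H. Borgwardt, *The Simplex Method: A Probabilistic Analysis*, Springer, 1987.
7. T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin and C. Rösner, Smoothed analysis of the successive shortest path algorithm, arXiv:1501.05493.
8. D. Dadush and S. Huiberts, A friendly smoothed analysis of the simplex method, arXiv:1711.05667.
9. G. B. Dantzig, L. R. Ford, Jr. and D. R. Fulkerson, A primal-dual algorithm for linear programs, in *Linear Inequalities and Related Systems*, Princeton, 1956.
10. J. Dunagan, D. A. Spielman and S.-H. Teng, Smoothed analysis of interior-point algorithms: condition number, arXiv:cs/0302011.
11. L. R. Ford, Jr. and D. R. Fulkerson, A simple algorithm for finding maximal network flows and an application to the Hitchcock problem, *Canad. J. Math.* 9 (1957).
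12. H. Huang and K. Tikhomirov, Average-case analysis of the Gaussian elimination with partial pivoting, *Probab. Theory Related Fields* 189 (2024).
13. H. W. Kuhn, The Hungarian method for the assignment problem, *Naval Res. Logist. Quart.* 2 (1955).
14. K. Mulmuley, U. V. Vazirani and V. V. Vazirani, Matching is as easy as matrix inversion, *Combinatorica* 7 (1987).
15. A. Sankar, *Smoothed Analysis of Gaussian Elimination*, Ph.D. thesis, MIT, 2004.
16. D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *J. ACM* 51 (2004).
17. J. Urschel, On the growth factor of random matrices, arXiv:2610.06785.
18. N. Zadeh, A bad network problem for the simplex method and other minimum cost flow algorithms, *Math. Programming* 5 (1973).
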